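\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\def\Err{\mathrm{Err}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\T{\mathsf{T}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cX{\mathcal{X}}

\title{Gradient Equilibrium over Groups and Features: \\ Minimax Rates and a Universal Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient equilibrium asks an online predictor to make the average of its loss gradients vanish. Imposed along every feature in a class, it gives multigroup unbiasedness, multiaccuracy, and group-conditional coverage on adversarial data, and it contains online discrepancy minimization as a special case. The cumulative error over $T$ rounds is known to be bounded for disjoint groups, while the general guarantees are of order $\sqrt T$. We determine the minimax error, up to polylogarithmic factors, for \emph{every} online learnable family of groups and \emph{every} finite class of bounded features with an intercept. The answer is a static quantity: the largest $D$ such that some linear combination of features, with coefficients of $\ell_1$ norm at most $T/D$, takes $D$ values at least one apart on the support of a single feature. For finite classes, this rate is attained by one deterministic polynomial-time algorithm that sees only the feature vectors. As a consequence, $\sqrt T$ is not the minimax rate of any family of groups. The error is either bounded, or between $T^{1/3}$ and $T^{1/2-\epsilon}$ for some $\epsilon>0$, or linear. We also find the best possible $\epsilon$ in terms of a dual Littlestone dimension.
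\end{abstract}

\tableofcontents

\section{Introduction}

Online learning makes it possible to attach statistical guarantees to a predictor without a statistical model. A small correction, updated after each observation, can force the output of a black box to be unbiased, or its quantiles to have the right coverage, on average along any data sequence. Angelopoulos, Jordan, and Tibshirani \cite{AJT25} showed that such guarantees are instances of one condition, which they named \emph{gradient equilibrium}. In applications, the condition is usually wanted within many subpopulations at once, or more generally along each feature in some class.

The speed at which this can be achieved is well understood only in special cases. For disjoint groups, gradient descent with a constant step size has average error of order $1/T$. For overlapping groups and general features, the available guarantees are of order $1/\sqrt T$. This is the accuracy of a sample mean, so it is tempting to regard it as the price of overlap. However, an online learner can steer its own errors, and how much steering is possible depends on how the groups overlap.

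This paper determines that dependence, up to polylogarithmic factors, class by class. We define a quantity called the \emph{separation number}, which refers to no game, tree, or stochastic process, and show that it governs the minimax error. The upper bound comes from an algorithm that runs scalar gradient descent on adaptively chosen clusters of points. Whenever this algorithm needs many clusters, the clusters can be converted into a strategy that forces comparable error on every other algorithm.

We first state the problem and the main results. Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:algorithm} develops the algorithm. Section \ref{sec:infinite} extends it to infinite families of groups. Section \ref{sec:rates} evaluates the separation number, and Section \ref{sec:discussion} describes what remains open. Longer proofs are collected in Appendix \ref{app:proofs}.

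\subsection{Gradient equilibrium over a class of features}

Let $\cF$ be a class of functions $F:\cX\to[-1,1]$, called features, not all identically zero. The support of $F$ is the set where it is nonzero. A \emph{group} is a subset of $\cX$, identified with its indicator, and we write $\cG$ for a class consisting of groups. Fix a horizon $T\ge2$. In round $t$, an adversary reveals $x_t\in\cX$, and the learner chooses an adjustment $\theta_t\in\R$. The adversary then chooses a loss $\ell_t$ and reveals its (sub)gradient $g_t=g_t(\theta_t)$. We assume only that
\begin{equation}
\label{eq:restorative}
|g_t(\theta)|\le1 \;\text{ for } |\theta|\le1, \qquad g_t(-1)\le0\le g_t(1).
\end{equation}
Up to scaling, this is the univariate restorative condition of \cite{AJT25}. Convexity is not required.

\begin{definition}
The \emph{equilibrium error} over $\cF$ is
\[
\Err_T=\max_{t\le T}\,\sup_{F\in\cF}\,\bigg|\sum_{s=1}^t g_s F(x_s)\bigg|.
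\]
The \emph{minimax error} $V_T(\cF)$ is the infimum, over deterministic learners, of the worst-case value of $\Err_T$.
\end{definition}

If $z_t$ is the vector of features of $x_t$ and $\theta_t=z_t^\T\beta_t$, then $g_tz_t$ is the gradient with respect to $\beta_t$. Thus $\Err_T/T$ bounds the $\ell_\infty$ norm of the average gradient. We allow $\theta_t$ to depend on $x_t$ in any way. Table \ref{tab:losses} lists three instances. In each, the adversary can ensure that $|g_t|\ge c_0$ for all $t$ (for squared loss, by taking $y_t=-\sign(\theta_t)$). Our lower bounds use nothing else about the losses. After multiplication by $c_0$, they therefore hold for each row separately.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Loss & Gradient $g_t(\theta)$ & Meaning of $\Err_T$ & $c_0$\\
\midrule
Squared, $y_t\in[-1,1]$ & $(\theta-y_t)/2$ & multigroup bias, multiaccuracy & $1/2$\\
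Quantile, $y_t\in(-1,1]$ & $1\{y_t\le\theta\}-\tau$ & group-conditional coverage error & $\min\{\tau,1-\tau\}$\\
Absolute value & $\sign(\theta)$ & discrepancy of an online coloring & $1$\\
\bottomrule
\end{tabular}
\caption{\it Three instances of the problem. Here $y_t$ is the rescaled residual of a base predictor, and $\sign(0)=1$.}
\label{tab:losses}
\end{table}

\subsection{The separation number}

A \emph{score} is a finite linear combination $f=\sum_i c_iF_i$ of features, and its \emph{weight} is $\sum_i|c_i|$. A score \emph{separates} a set of points if its values on them are pairwise at least $1$ apart.

\begin{definition}
For $u>0$, the \emph{separation number} $\sep_\cF(u)$ is the largest integer $D$ such that some $D$ points, all in the support of one feature, are separated by a score of weight at most $u/D$.
\end{definition}

The separation number is nondecreasing in $u$. It lies between $1$ and $1+\sqrt{2u}$, since $D-1\le 2u/D$. We call $\cF$ \emph{anchored} if the support of each feature is contained in the support of some feature with values in $\{-1,0,1\}$. Every family of groups is anchored, as is every class that contains the constant $1$. Throughout, $c$ and $C$ denote positive absolute constants. The Littlestone dimension, which is finite exactly for online learnable families, is recalled in Section \ref{sec:lower}.

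\begin{theorem}
\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every anchored class $\cF$ of $n$ features,
\[
\tfrac18\sep_\cF(T)\le V_T(\cF)\le C\log^5(nT)\,\sep_\cF(T).
\]
The upper bound is attained by a single deterministic algorithm. It runs in time polynomial in $n$ and $T$, and knows nothing about $\cF$ beyond the feature vectors it has observed.
\item For every family of groups $\cG$, finite or infinite, of Littlestone dimension $m<\infty$,
\[
\tfrac18\sep_\cG(T)\le V_T(\cG)\le C(m+1)^3\log^5(T)\,\sep_\cG(T).
\]
\end{enumerate}
\end{theorem}

Theorem \ref{thm:main} turns questions about rates into counting problems, and for groups the counting can be done in general. An \emph{atom} of $\cG$ is a maximal set of points with identical group memberships. Each point $x$ defines a binary function $G\mapsto G(x)$ on $\cG$. For $U\subseteq\cX$, let $\dim U$ be the Littlestone dimension of the functions defined by the points of $U$. We call $d=\sup_{G\in\cG}\dim G$ the \emph{local dual dimension}, and we set
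\[
\alpha_d=\frac{2^d-1}{2^{d+1}-1}<\frac12, \qquad\text{so that}\quad \alpha_1=\frac13,\quad \alpha_2=\frac37,\quad \alpha_3=\frac7{15},\quad\dots.
\]

\begin{theorem}
\label{thm:trichotomy}
Every family of groups $\cG$ falls into exactly one of the following cases.
\begin{enumerate}[label=(\alph*)]
\item For some finite $k$, each group contains at most $k$ atoms. Then $V_T(\cG)\le 2k$.
\item The number of atoms per group is unbounded, and the Littlestone dimension $m$ is finite. Then $d$ is finite, and
\[
cT^{1/3}\le V_T(\cG)\le C(d+1)(m+1)^3\,T^{\alpha_d}\log^6T.
\]
\item The Littlestone dimension is infinite. Then $T/3\le V_T(\cG)\le T$.
\end{enumerate}
For each $d\ge1$, some family in case (b) has $V_T(\cG)=\Omega(T^{\alpha_d})$, so the exponent cannot be improved.
\end{theorem}

In particular:
\begin{quote}\it
Whenever gradient equilibrium is achievable uniformly over a family of groups, it is achievable at a rate polynomially faster than $1/\sqrt T$.
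\end{quote}

\subsection{Comparison to gradient descent}

The usual method for this problem sets $\theta_t=z_t^\T\beta_t$, with $\beta_1=0$ and $\beta_{t+1}=\beta_t-\eta g_tz_t$. One might hope that a sharper analysis of it would give Theorem \ref{thm:main}. The following example rules this out, even when the groups barely overlap. Its proof is in Appendix \ref{app:gd}.

\begin{proposition}
\label{prop:gd}
Let $\cG$ consist of the groups $\{i,i+1,i+3\}$, $i\ge1$, in $\cX=\{1,2,\dots\}$. Then $V_T(\cG)\le6$. For every $\eta\in(0,1]$, however, there is a data sequence on which gradient descent with squared loss has $\Err_T\ge c\sqrt T/\log T$.
\end{proposition}

\subsection{Related work}

\subsubsection{Classical background}

The last row of Table \ref{tab:losses} is the balancing game of Spencer \cite{Spe77}, for which the hyperbolic cosine strategy gives error $O(\sqrt{T\log n})$. B\'ar\'any \cite{Bar79} analyzed unlimited play over a fixed finite set of vectors. For families of Littlestone dimension $m$, Alon et al.\ \cite{ABD21} proved that random coloring has online discrepancy $O(\sqrt{mT})$. This is the closest general bound we know of, and Theorem \ref{thm:trichotomy} lowers its exponent for every such family.

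Our two theorems have counterparts in offline discrepancy. There, hereditary discrepancy is determined up to logarithms by a factorization norm \cite{MNT20}, and finite VC dimension yields a polynomial improvement over random coloring \cite{Mat95}. Both results use knowledge of the whole input. The polylogarithmic online bounds of \cite{ALS21} also concern a different problem, since they require an adversary that does not react to the colors.

Our proofs borrow several tools. Clustering with the sum of radii as the cost was studied online in \cite{FK14}, and the binary blocks in Section \ref{sec:cells} are the logarithmic method of \cite{BS80}. Potentials involving a running maximum are familiar from pathwise proofs of Doob's inequalities \cite{ABP13}. To build a score, we combine Cauchy projections \cite{Ind06} with the energy argument from Kaufman's proof of Marstrand's projection theorem \cite{Kau68}. Section \ref{sec:infinite} combines the experts of \cite{BPS09} with a splitting argument of the kind used for consistency dimension in \cite{CF20}.

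\subsubsection{Recent progress}

Bounded cumulative coverage error for a single group is due to Gibbs and Cand\`es \cite{GC21}. Multiaccuracy originates in \cite{HKRR18,KGZ19}, and online guarantees of order $\sqrt T$ for overlapping groups were developed in \cite{GJN22,BGJ22}. The framework of \cite{AJT25} gives bounded error for disjoint groups and, after regularization, $O(\sqrt T)$ for general features. Ramalingam, Kiyani, and Roth \cite{RKR25} proved an $O(\sqrt T)$ coverage bound for gradient descent. They showed that their analysis is tight for real-valued weights, and conjectured that binary groups behave better. Gradient equilibrium has since been shown to be algorithmically equivalent to Blackwell approachability \cite{LHJT26}, and has been analyzed for momentum methods \cite{RZT26}.

An intermediate rate is known for the carpool problem, in which the edges of a graph are oriented online. Bansal, Prabhu, Singla, and Sundaram \cite{BPSS26} showed that the greedy rule has discrepancy $O(T^{1/3})$, matching a lower bound of Ajtai et al.\ \cite{AAN98}. Up to logarithms, this rate is one instance of Theorem \ref{thm:main}; see Section \ref{sec:examples}.

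\section{Lower bounds}
\label{sec:lower}

A score with many separated values gives the adversary a simple strategy: present a point with a high score when the running sum of gradients is high, and a point with a low score when it is low. A learner that keeps this sum small must then correlate its gradients with the score.

\begin{proposition}
\label{prop:lower}
Let $\cF$ be anchored, and suppose that $|g_t|\ge c_0>0$ for all $t$. The adversary can choose each $x_t$, as a function of $g_1,\dots,g_{t-1}$, so that $\Err_T\ge c_0\sep_\cF(T)/8$.
\end{proposition}

\begin{proof}
Take $D=\sep_\cF(T)$ points and a separating score $f$ of weight $W\le T/D$, as in the definition. By anchoring, some feature $F_0$ is constantly $1$, or constantly $-1$, on $N\ge D/2$ of these points. List them as $p_1,\dots,p_N$ in increasing order of $f$. Let $B=c_0N/4$, cut $[-B,B]$ into $N$ intervals of length $c_0/2$, and let $\varphi$ equal $f(p_j)$ on the $j$th interval. Write $S_t=g_1+\dots+g_t$. The adversary presents $p_j$ when $S_{t-1}$ is in the $j$th interval.

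If $S_t$ ever leaves $[-B,B]$, then $F_0$ shows that $\Err_T>B$. Otherwise, in every round,
\[
\int_{S_{t-1}}^{S_t}\big(\varphi(s)-\varphi(S_{t-1})\big)\,ds\ge|g_t|-\frac{c_0}2\ge\frac{c_0}2,
\]
because $\varphi$ is nondecreasing and differs from $\varphi(S_{t-1})$ by at least $1$ outside the starting interval. Summing over $t$, and using $|\varphi|\le W$ and $|S_T|\le\Err_T$,
\[
\frac{c_0T}2\le\int_0^{S_T}\varphi(s)\,ds-\sum_{t=1}^Tg_tf(x_t)\le2W\,\Err_T\le\frac{2T}N\,\Err_T.
\]
In both cases $\Err_T\ge B\ge c_0D/8$.
\end{proof}

The argument is pathwise, so it applies to randomized learners as well.

Recall that the \emph{Littlestone dimension} of a class of binary functions is the largest depth of a complete binary tree, with points at its internal nodes and labels $0$ and $1$ on the two edges out of each such node, in which every root-to-leaf path is consistent with some function in the class. The empty class has dimension $-1$. A \emph{ladder} of length $k$ consists of points $p_1,\dots,p_k$ and functions $G_1,\dots,G_k$ in the class with $G_i(p_j)=1\{j\le i\}$. We use the following theorem of Shelah \cite[Theorem 3]{ALMM19}: \emph{the Littlestone dimension is finite if and only if the lengths of ladders are bounded}. Ladders are symmetric in points and functions, after reversing the order. Hence $m<\infty$ implies $d\le\dim\cX<\infty$.

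\begin{proposition}
\label{prop:ladder}
If $\cG$ has infinite Littlestone dimension and $|g_t|\ge c_0>0$ for all $t$, then the adversary can force $\Err_T\ge c_0T/3$.
\end{proposition}

\begin{proof}
Run binary search on a ladder of length $2^T$. Present the middle point of the remaining range, and continue to its right if $g_t>0$ and to its left otherwise. At the end, all points with positive gradient precede all points with negative gradient. Let $S_+$ and $S_-$ be the total magnitudes of the two kinds. If $S_+>0$, some group has gradient sum $S_+$, and in any case the last group has sum $S_+-S_-$. Hence $c_0T\le S_++S_-\le3\,\Err_T$.
\end{proof}

\section{Clustered gradient descent}
\label{sec:algorithm}

Gradient descent has bounded error on disjoint groups. This suggests assigning each point to a \emph{cell} of similar points, and running a separate scalar descent in each cell. The difference between a feature vector and the center of its cell leaves a remainder, which we control by exponential weights. The same weights define the metric in which the cells are formed.

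Let the features be $F_1,\dots,F_n$, and write $z_t=(F_1(x_t),\dots,F_n(x_t))$. For use in Section \ref{sec:infinite}, we allow features to be switched on during the game. The set $A_t$ of \emph{active} features grows with $t$, is known at the start of round $t$, and contains all coordinates that the algorithm reads. For a finite class, every feature is active throughout. Fix a step size $\eta\in(0,1]$, and set
\[
\Lambda=\log(3n),\qquad K=\lfloor\log_2T\rfloor+1.
\]
The algorithm runs in phases with \emph{budgets} $P=1,2,4,\dots$, and discards its state between phases.

\subsection{Updates within a phase}

In a phase with budget $P$, let $\lambda=\eta/(288P)$ and $\gamma=\lambda T/\Lambda$. A cell $c$ has a fixed center $b_c\in[-1,1]^n$, a fixed radius $w_c\in[1,72P]$, and a counter $s_c$ that starts at $0$. Each feature $i$ has three variables, initialized to $R_i=0$, $a_i=1$, and $\mu_i=\gamma/n$. Using the values of $\mu$ at the start of round $t$, define the seminorm
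\[
\|u\|_t=\sum_{i\in A_t}\mu_i|u_i|.
\]
In round $t$, we select a cell $c$ with $\|z_t-b_c\|_t\le w_c$, by a rule given in Section \ref{sec:cells}. Let $v_i=(z_{ti}-b_{ci})1\{i\in A_t\}$, and let $\clip$ denote projection onto $[-1,1]$. We play
\begin{equation}
\label{eq:play}
\theta_t=-\clip(\eta s_c+q_t),\qquad
q_t=\frac\gamma Z\sum_{i=1}^n\frac{v_i\sinh(\lambda R_i)}{a_i},\qquad
Z=\sum_{i=1}^n\bigg(a_i+\frac{\cosh(\lambda R_i)}{a_i}\bigg).
\end{equation}
After observing $g_t$, we update as follows, with primes denoting new values:
\begin{equation}
\label{eq:update}
s_c'=s_c+g_t,\quad R_i'=R_i+g_tv_i,\quad
a_i'=\max\Big\{a_i,\sqrt{\cosh(\lambda R_i')}\Big\},\quad
\mu_i'=\mu_i+\gamma\,\frac{a_i'-a_i}{\sum_ja_j'}.
\end{equation}
The term $-\eta s_c$ is the gradient descent iterate of the cell, and $q_t$ corrects for the accumulated remainders $R_i$. The running maximum makes $\mu$ nondecreasing. Thus \emph{distances can only grow during a phase}, a fact on which the analysis of the cells depends. The next result is proved in Appendix \ref{app:potential}.

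\begin{proposition}
\label{prop:potential}
At all times in a phase with budget $P$, for every feature $i$ and cell $c$,
\[
\sum_{j=1}^n\mu_j\le\frac{\eta T}{72P},\qquad |R_i|\le\frac{1728\Lambda P}\eta,\qquad |s_c|\le\frac{3w_c}\eta.
\]
Moreover, the sum of $g_t\theta_t$ over the phase is at most $\eta$ times its length.
\end{proposition}

\subsection{Choosing the cells}
\label{sec:cells}

By Proposition \ref{prop:potential}, the error contributed by a cell is proportional to its radius. We therefore want a small sum of radii. Our rule opens a cell of radius $1$ by default, and opens a cell of radius of order $r$ only after $r$ default cells have accumulated nearby.

The centers of the default cells are called \emph{landmarks}. Suppose that the phase has produced landmarks $u_1,\dots,u_p$ so far. Write $p$ as a decreasing sum of distinct powers of two, and cut $1,\dots,p$ into consecutive \emph{blocks} of these lengths. There are at most $K$ blocks at any time, and each index belongs to at most $K$ different blocks during the phase. In round $t$, apply the first of the following rules that is possible.

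\begin{enumerate}[label=\textbf{Rule \arabic*.},leftmargin=*]
\item If an existing cell has $\|z_t-b_c\|_t\le w_c$, select it.
\item For each current block $I$ and each $r\in\{1,2,4,\dots,8P\}$, let
\[
Q(I,r)=\{j\in I:\|z_t-u_j\|_t\le r\}.
\]
If $|Q(I,r)|\ge r$ for some pair $(I,r)$, take such a pair with $r$ largest. Open and select a cell of radius $9r$, centered at a coordinatewise median of $\{u_j:j\in Q(I,r)\}$.
\item Make $z_t$ a new landmark. Open and select a cell of radius $1$ centered at $z_t$.
\end{enumerate}

If, at the start of a round, some active feature is nonzero on at least $P$ landmarks, then the phase is \emph{terminated}, and that round begins a new phase with budget $2P$. This completes the algorithm. It uses $O((n+K)T)$ real arithmetic operations per round.

Medians are used because the metric changes after a cell is opened. A median is a good center for every choice of weights at once.

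\begin{lemma}
\label{lem:median}
Let $b$ be a coordinatewise median of vectors $u_j$, $j\in Q$, and let $\|\cdot\|$ be any weighted $\ell_1$ seminorm. If at least three quarters of these vectors are within distance $r$ of a vector $u$, then $\|u-b\|\le4r$.
\end{lemma}

\begin{proof}
Let $Q'$ index the vectors within distance $r$ of $u$. For each coordinate $i$, at least half of the $j\in Q$ satisfy $|(u_j-u)_i|\ge|(b-u)_i|$, and at least $|Q|/4$ of these lie in $Q'$. Hence $\frac{|Q|}4|(b-u)_i|\le\sum_{j\in Q'}|(u_j-u)_i|$. Taking the weighted sum over $i$ gives $\frac{|Q|}4\|b-u\|\le|Q|r$.
\end{proof}

In particular, the cell opened by Rule 2 satisfies $\|z_t-b_c\|_t\le w_c$, as required. The next result bounds the total radius of the cells that affect a given feature. Its proof is in Appendix \ref{app:cells}.

\begin{proposition}
\label{prop:cells}
If feature $i$ is active in some round of a phase with budget $P$, then the cells of that phase satisfy
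\[
\sum_{c\,:\,b_{ci}\ne0}w_c\le217K^2P.
\]
\end{proposition}

\subsection{From landmarks to scores}

It remains to bound the budget. A point becomes a landmark only when it has few landmarks nearby at every scale. A random projection keeps most of such a set separated, and the bound on $\sum_j\mu_j$ ensures that the projection is a score of small weight. Appendix \ref{app:landmarks} gives the details.

\begin{proposition}
\label{prop:landmarks}
If a phase with budget $P$ is terminated, then $\sep_\cF(\eta\Lambda K^2T)\ge P/2$.
\end{proposition}

We can now state the guarantee for the algorithm. It does not require $\cF$ to be anchored.

\begin{proposition}
\label{prop:upper}
For every feature $i$ and every interval $J$ of rounds during which it is active,
\begin{equation}
\label{eq:upper}
\bigg|\sum_{t\in J}g_tF_i(x_t)\bigg|\le\frac{C(\Lambda+K^2)}\eta\,\sep_\cF(\eta\Lambda K^2T).
\end{equation}
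Moreover, $\sum_{t=1}^Tg_t\theta_t\le\eta T$.
\end{proposition}

\begin{proof}
While $i$ is active, \eqref{eq:update} shows that $R_i+\sum_cb_{ci}s_c$ increases by exactly $g_tF_i(x_t)$ in round $t$. By Propositions \ref{prop:potential} and \ref{prop:cells}, the part of $J$ lying in a phase with budget $P$ therefore contributes at most $2(1728\Lambda+651K^2)P/\eta$ in absolute value. Let $D=\sep_\cF(\eta\Lambda K^2T)\ge1$. By Proposition \ref{prop:landmarks}, every terminated phase has $P\le2D$, so the budgets of all phases sum to at most $8D$. This proves \eqref{eq:upper}. The last claim follows by summing Proposition \ref{prop:potential} over phases.
\end{proof}

Taking $\eta=1/(\Lambda K^2)$ in \eqref{eq:upper}, and $c_0=1$ in Proposition \ref{prop:lower}, proves Theorem \ref{thm:main}(a).

\begin{remark}
The points produced by Proposition \ref{prop:landmarks} are among $x_1,\dots,x_T$. For an anchored class, the algorithm is therefore within a polylogarithmic factor of the minimax error for the smaller domain $\{x_1,\dots,x_T\}$, which it does not know in advance.
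\end{remark}

\begin{remark}
The fast rate does not come at the expense of the base predictor. If the losses are convex, then for any score $f$ of weight $W$,
\[
\sum_{t=1}^T\big(\ell_t(\theta_t)-\ell_t(f(x_t))\big)\le\sum_{t=1}^Tg_t\big(\theta_t-f(x_t)\big)\le\eta T+W\,\Err_T.
\]
With $f=0$, the average loss exceeds that of the unadjusted predictor by at most $\eta$. Dividing the step size $1/(\Lambda K^2)$ by any $M\ge1$ multiplies the bound \eqref{eq:upper} by at most $M$.
\end{remark}

\section{Infinite families of groups}
\label{sec:infinite}

An online learnable family can be tracked by polynomially many experts \cite{BPS09}. Here we need more, because arbitrary experts could have a larger separation number than the family itself. We therefore use experts that cannot be distinguished from true groups on any $T$ points. The proof of the next result is in Appendix \ref{app:experts}.

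\begin{proposition}
\label{prop:experts}
Let $\cG$ have Littlestone dimension $m<\infty$. The learner can switch on at most $n=(T+1)^m$ binary features during the game so that the following hold.
\begin{enumerate}[label=(\alph*)]
\item On every set of at most $T$ points, each feature agrees with some member of $\cG$.
\item For each $G\in\cG$, after at most $m$ rounds are removed, the remaining rounds form at most $m+1$ intervals. For each interval, some feature $F$ is active throughout it and satisfies $F(x_t)=G(x_t)$ on it.
\end{enumerate}
\end{proposition}

To prove Theorem \ref{thm:main}(b), run the algorithm on this class $\cF$ with $\eta=1/(\Lambda K^2)$, treating unused coordinates as zero features. When a feature is switched on, its coordinates in the existing landmarks and centers are computed from the stored points. The analysis is pathwise, so it is unaffected by the adaptive choice of features.

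For binary features, a score that separates two points has weight at least $1$. A configuration attaining $\sep_\cF(T)$ thus has at most $T$ points. By (a), each feature used in it can be replaced by a group with the same values on those points, so $\sep_\cF(T)\le\sep_\cG(T)$. By (b) and \eqref{eq:upper}, the error over $\cG$ is at most
\[
m+C(m+1)(\Lambda+K^2)\Lambda K^2\sep_\cG(T).
\]
Since $\Lambda=\log3+m\log(T+1)$, this gives the upper bound. The lower bound is Proposition \ref{prop:lower}.

\section{Evaluating the rates}
\label{sec:rates}

\subsection{Families of groups}

Points of a set with small dimension can be described by a few groups on which they differ from a default pattern. A score of limited weight can give large coefficients to only a few groups, and this restricts the number of values it can take. The next result, proved in Appendix \ref{app:counting}, makes this quantitative.

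\begin{proposition}
\label{prop:counting}
Let $\cG$ be a family of groups.
\begin{enumerate}[label=(\alph*)]
\item If its local dual dimension is at most $d$, then $\sep_\cG(T)\le3(d+1)\big(T\log(eT)\big)^{\alpha_d}$.
\item If the number of atoms per group is unbounded, then $\sep_\cG(T)\ge\lfloor(T/2)^{1/3}\rfloor$.
\item Let $d\ge1$ and $\cX=\{0,1,2,\dots\}^d$, and let $\cG$ consist of $\cX$ and all sets $\{x:x_j=v\}$. Then $\cG$ has finite Littlestone dimension and local dual dimension $d$, and $\sep_\cG(T)=\Omega(T^{\alpha_d})$.
\end{enumerate}
\end{proposition}

The extremal family in (c) is a natural one. It describes a population with $d$ categorical attributes, where equilibrium is required overall and within each level of each attribute.

\begin{proof}[Proof of Theorem \ref{thm:trichotomy}]
For case (a), keep the gradient sum $s$ of each atom, and play $-\clip(s)$ on that atom. By \eqref{eq:restorative}, $|s|$ cannot increase when it is at least $1$. Hence $|s|\le2$ always, and $\Err_T\le2k$. In case (b), we saw in Section \ref{sec:lower} that $d$ is finite. The bounds and their sharpness follow from Theorem \ref{thm:main}(b) and Proposition \ref{prop:counting}. In case (c), the lower bound is Proposition \ref{prop:ladder}, and playing $\theta_t=0$ gives the upper bound. These conclusions also show that (a) and (c) exclude one another.
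\end{proof}

\subsection{Examples of finite classes}
\label{sec:examples}

In each example below, Theorem \ref{thm:main}(a) shows that the minimax error has the order of the separation number, up to polylogarithmic factors.

\paragraph{Unrestricted overlap.} Let $\cX=\{0,1\}^n$, with the coordinates as groups. For $k<n$, the score $\sum_{j\le k}2^{j-1}x_j$ has weight less than $2^k$ and separates $2^k$ points of the last group. Thus the separation number has order $\min\{2^n,\sqrt T\}$. A family can therefore exhibit the rate $\sqrt T$ over a long initial range of horizons, although by Theorem \ref{thm:trichotomy} it cannot do so forever.

\paragraph{Pairwise comparisons.} With $n$ players, let $x=(a,b)$ be a match and $F_i(x)=1\{b=i\}-1\{a=i\}$, as in Elo ratings and carpooling. On the support of $F_i$, a score takes the values $\pm(c_j-c_i)$. Separating $D$ points needs at least $D/2$ coefficients that are pairwise at least $1$ apart, hence weight of order $D^2$. Consecutive integer coefficients attain this. The separation number has order $\min\{n,T^{1/3}\}$.

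\paragraph{One real-valued feature.} Let $\cF$ consist of $1$ and $x$, on a set $\cX\subseteq[-1,1]$ whose $\epsilon$-packing numbers have order $\epsilon^{-\beta}$. A score of weight $T/D$ can separate $D$ points exactly when $\cX$ contains $D$ points that are pairwise $D/T$ apart. The separation number has order $T^{\beta/(1+\beta)}$. An interval gives $\sqrt T$, and Cantor sets give every exponent in $(0,1/2)$. Hence the gaps in Theorem \ref{thm:trichotomy} do not persist for real-valued features.

\section{Discussion}
\label{sec:discussion}

We have shown that the cost of gradient equilibrium over a class of features is set by the number of values that a score of limited weight can separate. The adversary of Section \ref{sec:lower} uses one fixed score and tracks one running sum. By Sections \ref{sec:algorithm} and \ref{sec:infinite}, for the classes in Theorem \ref{thm:main}, no more elaborate adversary gains more than a polylogarithmic factor.

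Several limitations remain. The constants and logarithms are large, and the algorithm for infinite families is not efficient in general. Our bounds are uniform over groups and do not shrink with the size of a group. The lower bound needs some form of anchoring: the single feature $F(x)=x$ on $(0,1]$ has bounded minimax error, but separation number of order $\sqrt T$. We do not have a matching formula for real-valued classes that are not anchored, and we do not know which exponents in $[1/3,1/2)$ occur for groups. It would also be valuable to find an analog of the separation number for features that depend on the prediction, as they do in calibration.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:gd}}
\label{app:gd}

Each group has at most three atoms, so $V_T(\cG)\le6$ by Theorem \ref{thm:trichotomy}(a). For gradient descent, $\Err_T\ge\|\beta_{T+1}\|_\infty/\eta$. If $\eta T<2$, the constant sequence $x_t=1$, $y_t=1$ gives $\Err_T\ge(1-e^{-\eta T/2})/\eta\ge T/4$. Assume now that $\eta T\ge2$.

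Let $M$ be the $p\times p$ matrix with entries $M_{ji}=1\{j-i\in\{0,1,3\}\}$. Its rows are the feature vectors of the points $1,\dots,p$. Its inverse is lower triangular and Toeplitz, and the entries are the Taylor coefficients $h_0,\dots,h_{p-1}$ of $1/(1+x+x^3)$. This cubic has one root $\omega\in(-1,0)$ and two roots of modulus $|\omega|^{-1/2}>1$. Hence $h_j=h\omega^{-j}+O(1)$ for some $h\ne0$. Since $\max_{j<p}|h_j|\le\|M^{-1}\|_{\mathrm{op}}\le\sum_{j<p}|h_j|$, the least singular value $\sigma_p$ of $M$ is within constant factors of $|\omega|^p$. Also $\sigma_p\le1=\sigma_1$.

Take the largest $p$ with $\eta\sigma_p^2T\ge2p$. Then $p=O(\log T)$, and by maximality $1/\sigma_p\ge c\sqrt{\eta T/p}$. Let $Mv=\sigma_py$ and $M^\T y=\sigma_pv$, scaled so that $\|y\|_\infty=1$, and thus $\|v\|_2\ge1$. Draw the $x_t$ independently and uniformly from $\{1,\dots,p\}$, and use the corresponding coordinate of $y$ as the response. Then $\E\beta_{t+1}=\E\beta_t-\frac\eta{2p}M^\T(M\,\E\beta_t-y)$, so
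\[
\E\beta_{T+1}=\bigg(1-\Big(1-\frac{\eta\sigma_p^2}{2p}\Big)^T\bigg)\frac v{\sigma_p},
\qquad
\E\|\beta_{T+1}\|_\infty\ge\frac{1-1/e}{\sigma_p\sqrt p}.
\]
Some realization therefore has error at least a constant times $\sqrt{T/\eta}/p$, which proves the claim.

\subsection{Proof of Proposition \ref{prop:potential}}
\label{app:potential}

Write $\bar a=\sum_ia_i$. At all times $a_i^2\ge\cosh(\lambda R_i)\ge1$ and $Z\ge\bar a$. The arithmetic-geometric mean inequality gives $Z\ge2n$. Induction on \eqref{eq:update}, using $\bar a'\ge\bar a$ and $(\bar a'-\bar a)/\bar a'\le\log(\bar a'/\bar a)$, gives
\begin{equation}
\label{eq:mu}
\mu_i\ge\frac{\gamma a_i}{\bar a},\qquad \sum_i\mu_i\le\gamma\big(1+\log(\bar a/n)\big).
\end{equation}
Since $|\sinh(\lambda R_i)|\le a_i^2$, the selected cell satisfies
\begin{equation}
\label{eq:q}
|q_t|\le\frac\gamma Z\sum_i|v_i|a_i\le\|z_t-b_c\|_t\le w_c.
\end{equation}

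\paragraph{One step of the potential.} Define
\[
\Phi=\frac\gamma\lambda\log\frac Z{2n}+\frac\eta2\sum_cs_c^2.
\]
Both terms are nonnegative, and $\Phi=0$ at the start of the phase. For $|y|\le1$, the inequality $e^y\le1+y+y^2$ implies $\cosh(x+y)\le(1+y^2)\cosh x+y\sinh x$. Apply this with $x=\lambda R_i$ and $y=\lambda g_tv_i$, noting that $|v_i|\le2$ and so $y^2\le2\lambda^2|v_i|$. If $a_i$ changes, it moves to the minimizer of $a\mapsto a+\cosh(\lambda R_i')/a$, which can only decrease $Z'$. Hence
\[
Z'\le Z+\lambda g_t\sum_i\frac{v_i\sinh(\lambda R_i)}{a_i}+2\lambda^2\sum_i|v_i|a_i.
\]
By $\log(1+x)\le x$, \eqref{eq:q}, and $w_c\le72P$,
\[
\frac\gamma\lambda\log\frac{Z'}Z\le g_tq_t+2\lambda w_c\le g_tq_t+\frac\eta2.
\]
The second term of $\Phi$ increases by at most $\eta s_cg_t+\eta/2$. Writing $\pi_t=\eta s_c+q_t$, we obtain
\begin{equation}
\label{eq:step}
\Phi'-\Phi\le g_t\pi_t+\eta.
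\end{equation}

\paragraph{Consequences.} If $|\pi_t|<1$, then $\theta_t=-\pi_t$. If $|\pi_t|\ge1$, then $\theta_t=-\pi_t/|\pi_t|$, and \eqref{eq:restorative} gives $g_t\pi_t\le0$. In both cases,
\[
g_t\pi_t\le1\qquad\text{and}\qquad g_t\theta_t\le-g_t\pi_t.
\]
Summing \eqref{eq:step} with the second inequality, and using $\Phi\ge0$, proves the claim about $\sum g_t\theta_t$. Summing it with the first gives $\Phi\le2T$, and hence $Z\le2ne^{2\Lambda}$. By \eqref{eq:mu} and $\Lambda\ge\log3$,
\[
\sum_i\mu_i\le\gamma(1+\log2+2\Lambda)\le4\gamma\Lambda=\frac{\eta T}{72P}.
\]
Also $e^{\lambda|R_i|/2}\le\sqrt2\,a_i\le\sqrt2\,Z\le e^{3\Lambda}$, so $|R_i|\le6\Lambda/\lambda=1728\Lambda P/\eta$.

Finally, suppose that $c$ is selected when $|s_c|\ge(1+w_c)/\eta$. By \eqref{eq:q}, we play $\theta_t=-\sign(s_c)$. Then $g_ts_c\le0$ and $|g_t|\le1\le|s_c|$, so $|s_c|$ does not increase. In any other round it increases by at most $1$. Thus $|s_c|\le(1+w_c)/\eta+1\le3w_c/\eta$.

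\subsection{Proof of Proposition \ref{prop:cells}}
\label{app:cells}

\paragraph{Reuse of a landmark.} Fix a block $I$, a scale $r\le2P$, and an index $j\in I$. Let $t_1<\dots<t_L$ be the rounds of the phase in which Rule 2 chooses the pair $(I,r)$ and $j\in Q(I,r)$. We claim that $L\le12$.

Let $Q_l$ and $b_l$ be the set and the median used in round $t_l$, and define
\[
N_l=\{j'\in I:\|u_j-u_{j'}\|_{t_l}\le2r\}.
\]
Distances only grow, so $N_1\supseteq N_2\supseteq\cdots$. The triangle inequality gives $Q_l\subseteq N_l$, and hence $|N_l|\ge r$. It also shows that $N_1$ is contained in the set $Q(I,4r)$ of round $t_1$. The scale $4r\le8P$ was available in that round and $r$ was chosen largest, so $|N_1|<4r$.

Suppose that at least three quarters of $Q_l$ lay in $N_{l+1}$. Lemma \ref{lem:median} would give $\|u_j-b_l\|_{t_{l+1}}\le8r$. Since $j\in Q_{l+1}$, we would have $\|z_{t_{l+1}}-b_l\|_{t_{l+1}}\le9r$, and Rule 1 would have applied in round $t_{l+1}$. It did not, so $|N_{l+1}|<|N_l|-r/4$. Therefore $r\le|N_L|<4r-(L-1)r/4$, which gives $L\le12$.

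\paragraph{Summing the radii.} Let $S$ be the set of landmarks of the phase whose $i$th coordinate is nonzero. Feature $i$ is active in the last round of the phase, and the phase was not terminated at the start of that round. Hence $|S|\le P$. The cells opened by Rule 3 with $b_{ci}\ne0$ have total radius $|S|$.

Consider a cell opened by Rule 2, from a set $Q$ at scale $r$, with $b_{ci}\ne0$. A median is nonzero only if at least half of the values are nonzero, so $r\le|Q|\le2|Q\cap S|$. This gives $r\le2P$, so the claim above applies to this cell. It also gives $w_c=9r\le18|Q\cap S|$.

Each index in $S$ belongs to at most $K$ blocks. At most $K$ scales are ever chosen, because $r\le|Q|\le T$. For each block and scale, the index is used at most $12$ times. The cells under consideration thus have total radius at most $18\cdot12K^2|S|\le216K^2P$. Adding the cells from Rule 3 completes the proof.

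\subsection{Proof of Proposition \ref{prop:landmarks}}
\label{app:landmarks}

Some feature is nonzero on $P$ landmarks of the phase, and in particular $P\le T$. Relabel these as $u_1,\dots,u_P$ in order of creation, and let $p_1,\dots,p_P$ be the corresponding points of $\cX$. Let $\|u\|=\sum_{i\in A}\mu_i|u_i|$ be the seminorm of the last round of the phase. It dominates all earlier seminorms of the phase.

When $u_j$ was created, Rule 1 failed, so $\|u_j-u_{j'}\|>1$ for all $j'<j$. Rule 2 also failed, and there were at most $K$ blocks. So for each $r=2,4,\dots,P$, at most $Kr$ indices $j'<j$ have $\|u_j-u_{j'}\|\le r$. Grouping the distances into the ranges $(r/2,r]$ and $(P,\infty)$,
\begin{equation}
\label{eq:energy}
\sum_{j'<j}\frac1{\|u_j-u_{j'}\|}\le\sum_{r=2,4,\dots,P}\frac{Kr}{r/2}+\frac PP\le2K(K-1)+1\le2K^2.
\end{equation}

Let $\xi_i$ be independent standard Cauchy variables, and consider the random score
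\[
f=16K^2\sum_{i\in A}\mu_i\xi_iF_i.
\]
By stability of the Cauchy law, $f(p_j)-f(p_{j'})$ is Cauchy with scale $16K^2\|u_j-u_{j'}\|$. A centered Cauchy variable of scale $s$ lies in $(-1,1)$ with probability at most $1/s$. Call $j$ \emph{bad} if $|f(p_j)-f(p_{j'})|<1$ for some $j'<j$. By \eqref{eq:energy}, each $j$ is bad with probability at most $1/8$. By Markov's inequality, more than $P/2$ indices are bad with probability at most $1/4$.

Next we bound the weight. The probability that some $|\xi_i|$ exceeds $3n$ is at most $2/(3\pi)<1/4$. Moreover,
\[
\E\big[|\xi_i|\,1\{|\xi_i|\le3n\}\big]=\frac{\log(1+9n^2)}\pi\le\Lambda.
\]
By Markov's inequality again, $\sum_{i\in A}\mu_i|\xi_i|\le4\Lambda\sum_i\mu_i$ with probability at least $1/2$. On this event, Proposition \ref{prop:potential} bounds the weight of $f$ by
\[
64K^2\Lambda\cdot\frac{\eta T}{72P}\le\frac{\eta\Lambda K^2T}P.
\]

With positive probability, this bound holds and at most $P/2$ indices are bad. The remaining $D$ points, where $P/2\le D\le P$, lie in the support of one feature. They are separated by $f$, whose weight is at most $\eta\Lambda K^2T/D$. This proves the result.

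\subsection{Proof of Proposition \ref{prop:experts}}
\label{app:experts}

We use the basic property behind Littlestone's optimal algorithm \cite{Lit88}. Let $\cH$ be a nonempty class of binary functions with finite Littlestone dimension. At any point $x$, the subclasses taking the values $0$ and $1$ cannot both have the dimension of $\cH$, since their trees could be joined below $x$. Hence there is a binary \emph{default function} $\sigma_\cH$ such that, for every $x$,
\begin{equation}
\label{eq:default}
\cH[x]=\{H\in\cH:H(x)\ne\sigma_\cH(x)\}\quad\text{has smaller dimension than }\cH.
\end{equation}

Call a nonempty subfamily $\cH\subseteq\cG$ \emph{regular} if, on every set of at most $T$ points, $\sigma_\cH$ agrees with some member of $\cH$. If $\cH$ is not regular, there are at most $T$ points $p_l$ with $\cH=\bigcup_l\cH[p_l]$.

We grow a tree of subfamilies with root $\cG$. An irregular node immediately receives the nonempty families $\cH[p_l]$ as children. A regular node switches on the feature $\sigma_\cH$, starting from the next round to be played. After each round $t<T$ in which this feature is active, the node receives the child $\cH[x_t]$, if that family is nonempty. Every node has at most $T$ children, and by \eqref{eq:default} the depth is at most $m$. There are thus at most $\sum_{j=0}^mT^j\le(T+1)^m$ nodes. Property (a) holds by regularity.

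Fix $G\in\cG$. The children of an irregular node cover it, so $G$ belongs to a regular node $\cH$ that is active in round $1$. Follow $\sigma_\cH$ until the first round $t$ with $G(x_t)\ne\sigma_\cH(x_t)$, and remove that round. Then $G\in\cH[x_t]$. If $t<T$, it follows that $G$ belongs to a regular node of smaller dimension that is active from round $t+1$, and we continue with that node. The dimension drops with each removed round, so at most $m$ rounds are removed. This proves (b).

\subsection{Proof of Proposition \ref{prop:counting}}
\label{app:counting}

\paragraph{Part (a).} Let $X$ be a set of $D\ge2$ points in one group, separated by a score $f=\sum_Gc_GG$ of weight $W\le T/D$. Then $\dim X\le d$, $W\ge1$, and $D\le T$. Set
\[
\Gamma=W\log(eD),\qquad w_j=\Gamma^{1-2^{j-d}},\quad j=0,\dots,d,
\]
so that $w_j\ge1$ and $w_{j+1}=w_j^2/\Gamma$. We prove by downward induction on $j$ that
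\begin{equation}
\label{eq:induction}
|U|\le3(d-j+1)w_j\quad\text{for every $U\subseteq X$ with $\dim U\le d-j$}.
\end{equation}
If $j=d$, all points of $U$ have the same memberships and the same score, so $|U|\le1$.

Let $j<d$ and $U\ne\emptyset$. Apply \eqref{eq:default} to the points of $U$, viewed as functions on $\cG$, to obtain a default $\sigma:\cG\to\{0,1\}$. For $x\in U$, let $\Delta(x)=\{G:G(x)\ne\sigma(G)\}$. Call $x$ \emph{light} if $\sum_{G\in\Delta(x)}|c_G|\le w_j$, and \emph{heavy} otherwise. A light point has score within $w_j$ of the number $\sum_Gc_G\sigma(G)$. There are therefore at most $2w_j+1\le3w_j$ light points.

Suppose there are heavy points, so that $w_j<W$. Draw $k=\lfloor(W/w_j)\log D\rfloor+1\le\Gamma/w_j$ groups independently, with probabilities $|c_G|/W$. For a heavy point $x$, all of them miss $\Delta(x)$ with probability at most $e^{-kw_j/W}<1/D$. Hence some $k$ groups meet $\Delta(x)$ for every heavy $x$. For each of these groups $G$, the set $\{x\in U:G\in\Delta(x)\}$ has dimension at most $d-j-1$ by \eqref{eq:default}. By the inductive hypothesis, the number of heavy points is at most
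\[
\frac\Gamma{w_j}\cdot3(d-j)w_{j+1}=3(d-j)w_j.
\]
This proves \eqref{eq:induction}. Taking $j=0$ and $U=X$,
\[
D\le3(d+1)\bigg(\frac{T\log(eT)}D\bigg)^{1-2^{-d}}.
\]
Solving for $D$ gives the claim, since $(1-2^{-d})/(2-2^{-d})=\alpha_d$.

\paragraph{Part (b).} We use a standard Ramsey argument for unavoidable traces; see \cite{BB05}. Fix $D$, let $M$ be large, and take $2^M$ points from distinct atoms of a group $G_0$. At step $i=1,\dots,M$, choose a group $G_i$ that splits the remaining points. Pick a point $p_i$ from the smaller side, and keep only the larger side.

Let $H_i=G_i$ if $p_i\in G_i$, and $H_i=G_0-G_i$ otherwise. This is a score of weight at most $2$, with $H_i(p_i)=1$ and $H_i(p_j)=0$ for $j>i$. Color each pair $j<i$ by $H_i(p_j)\in\{0,1\}$. For $M$ large enough, Ramsey's theorem gives $D$ indices whose pairs all have the same color. Relabel them $1,\dots,D$, in order. If the color is $0$, the score $\sum_iiH_i$ takes the value $j$ at $p_j$. If it is $1$, the score $\sum_iH_i$ takes the value $D-j+1$ there. In both cases the weight is at most $2D^2$. Hence $\sep_\cG(T)\ge D$ whenever $2D^3\le T$.

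\paragraph{Part (c).} Each point lies in exactly $d$ groups other than $\cX$. In a tree witnessing $\dim\cX$, the groups along the path labeled with ones are distinct, differ from $\cX$, and contain a common point. Hence $\dim\cX\le d$. It follows that ladders have bounded length, so the Littlestone dimension is finite.

For an integer $k\ge2$, let $k_j=k^{2^{j-1}}$, and consider the points with $x_j<k_j$ for all $j$. There are $D=\prod_jk_j=k^{2^d-1}$ of them. Reading their coordinates as digits in a mixed radix, the score
\[
f(x)=\sum_{j=1}^d\,\sum_{v<k_j}v\,\Big(\prod_{l>j}k_l\Big)\,1\{x_j=v\}
\]
takes distinct integer values on them. Its weight is at most $\sum_jk_j^2\prod_{l>j}k_l=dk^{2^d}$. Thus $\sep_\cG(T)\ge k^{2^d-1}$ whenever $dk^{2^{d+1}-1}\le T$, which gives $\sep_\cG(T)=\Omega(T^{\alpha_d})$. Since $\alpha_{d-1}<\alpha_d$, part (a) shows that the local dual dimension is exactly $d$.

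\end{document}
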